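# Short Proofs for Lipschitz Bandits with Arbitrary Feedback Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen and Huang (2026) bound the regret of Lipschitz bandits with total feedback delay $D$ by $\tilde O\big(T^{\frac{d_z+1}{d_z+2}}+\sqrt D\big)$, for both stochastic and adversarial rewards. We give short, self-contained proofs of both theorems, for the same algorithms and parameters. Delays enter our arguments only through the number of missing rewards. In the stochastic case, a double count replaces the study of worst-case delay schedules. In the adversarial case, a pointwise comparison of two densities shows that delay acts like additional exploration. We also make explicit a factor in the adversarial bound that is constant for any fixed $d_z>0$ or any fixed zooming multiplier, and we prove that it cannot be dropped in general.

## 1 Introduction

In a Lipschitz bandit problem, the arms form a metric space and nearby arms have similar rewards (Agrawal, 1995; Kleinberg et al., 2008). Zooming algorithms refine a partition of this space near the good arms. Their regret is therefore governed by the dimension of the near-optimal region.

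Liu, Chen and Huang (2026), cited below as LCH, extended these guarantees to rewards that arrive after arbitrary delays. Their stochastic proof solves an extremal problem over delay schedules. Their adversarial proof processes rewards in order of arrival and uses seventeen lemmas. We know of no other proofs of their two theorems. This paper gives shorter ones that need neither device.

### 1.1 Lipschitz Bandits with Delayed Feedback

Let $X=[0,1]^d$ with the $\ell_\infty$ metric, and let $T\ge2$. An adversary fixes in advance $1$-Lipschitz functions $\mu_t:X\to[0,1]$ and integer delays $d_t\ge0$, with $D=\sum_t d_t$. In round $t$ the agent pulls an arm $x_t$, whose reward arrives at the end of round $t+d_t$. The regret is
$$R(T)=\max_{x\in X}\sum_{t=1}^T[\mu_t(x)-\mu_t(x_t)].$$

Let $O_t=\{s:s+d_s<t\}$ be the set of rounds whose rewards are known when round $t$ starts. The other rounds $s<t$ are *missing*, and $\sigma_t$ denotes their number. Round $s$ is missing at most $d_s$ times, and the $j$-th most recent missing round has delay at least $j$. Hence
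$$\sum_{t=1}^T\sigma_t\le D,\qquad \sigma_t\le\sqrt{2D}.\tag{1}$$

The *zooming tree* consists of the dyadic subcubes of $X$, called *nodes*. Boundaries are assigned so that the $2^d$ children of a node partition it. We write $L(u)$ for the side length of $u$, and $\operatorname{cov}(Y,\epsilon)$ for the least number of nodes of side at most $\epsilon$ that cover $Y$. For any fixed $L\ge\epsilon$, at most $\operatorname{cov}(Y,\epsilon)$ nodes of side $L$ meet $Y$.

Sections 3 and 4 each define a zooming dimension $d_z$ with multiplier $c$. We assume that it is finite. The defining infimum is then attained, and $c\ge1$.

**Main Contribution.** Table 1 compares our proofs with the original ones.

- For stochastic rewards (Theorem 3.1), we bound the length of a phase directly from (1).
- For adversarial rewards (Theorem 4.1), we run the standard EXP3 calculation on one fixed space, in the order of play. The proof has five lemmas and imports none.
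- We show that the factor made explicit in Theorem 4.1 is necessary for this algorithm at $d_z=0$ (Proposition 4.2).

| Step | LCH | This paper |
|---|---|---|
| Length of a phase | Extremal schedule and exchange argument | Double counting |
| Delay in EXP3 | Arrival clock and drift between changing partitions | One pointwise inequality |
| Concentration for EXP3 | Six lemmas, one of them imported | One use of Markov's inequality |
| Zooming process | Four lemmas | One invariant |
| Size of the tree | Greedy allocation of probability mass | A cut at one scale |

*Table 1: Comparison with the previous proofs.*

## 2 Related Works

**Lipschitz Bandits.** Kleinberg et al. (2008) introduced zooming, and Feng et al. (2022) studied phased elimination of cubes. Algorithm 1 is due to Liu, Kang and Lee (2026), who analyzed it under stochastic delays. Our pruning lemma and summation over phases follow their argument. The sum $\sum_s sw_s^2$ in Lemma A.2, and the use of Cauchy–Schwarz on it, come from LCH.

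Algorithm 2 is LCH's adaptation of the method of Podimata and Slivkins (2021). We keep the plan of the latter paper for controlling the tree: establish a zooming invariant, show that a split consumes probability mass, and show that only near-optimal nodes are split. Exponential weights with a density on a continuum appear, for example, in Maillard and Munos (2010). Our exponential supermartingale is of the kind used by Auer et al. (2002).

**Bandits with Delayed Feedback.** Thune et al. (2019) and Zimmert and Seldin (2020) obtain square-root dependence on $D$ for finitely many arms. The closest precedent for our treatment of delay is György and Joulani (2021). They compare delayed EXP3 with an undelayed learner through a pointwise ratio, using the conditional independence of the missing actions. Lemma B.1 adapts their idea to optimistic reward estimates on a growing partition.

Both inequalities in (1) are standard; see György and Joulani (2021) and Bistritz et al. (2021). Schlisselberg et al. (2025, 2026) bound the regret of other elimination algorithms in terms of $\max_t\sigma_t$.

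## 3 Results for Stochastic Rewards

Here $\mu_t=\mu$, and the reward is $\mu(x_t)+\zeta_t$. The noise terms are independent, centered and $1$-sub-Gaussian, meaning that $\mathbb Ee^{\lambda\zeta_t}\le e^{\lambda^2/2}$ for all $\lambda$. Given $\delta\in(0,1)$, put
$$\Lambda=\ln(2T^2/\delta),\qquad L_m=2^{1-m},\qquad v_m=\lceil2\Lambda/L_m^2\rceil.$$

> **Algorithm 1: Delayed Lipschitz Phased Pruning** (Liu, Kang and Lee, 2026).
> Set $U_1=\{X\}$. Run phases $m=1,2,\dots$ until round $T$ ends.
> 1. A node of $U_m$ is *finished* once $v_m$ of its rewards from this phase have arrived. Let $\hat\mu(u)$ be the mean of these first $v_m$ rewards.
> 2. Repeat *sweeps* until all nodes are finished. A sweep visits the unfinished nodes in a fixed order and pulls an arbitrary arm in each.
> 3. Discard every $u$ with $\max_{u'}\hat\mu(u')-\hat\mu(u)>4L_m$. The children of the remaining nodes form $U_{m+1}$.

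Simultaneous arrivals are processed in a fixed order. A node that finishes during a sweep may keep or lose its turn in that sweep; the proof covers both conventions.

**Regret Bound.** Let $\Delta(x)=\max\mu-\mu(x)$ and $X_\epsilon=\{x:\Delta(x)\le\epsilon\}$, and define
$$d_z=\inf\{n\ge0:\operatorname{cov}(X_\epsilon,\epsilon/16)\le c\epsilon^{-n}\text{ for all }\epsilon\in(0,1]\}.$$

**Theorem 3.1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(T)\lesssim T^{\frac{d_z+1}{d_z+2}}\Big(c\log\frac T\delta\Big)^{\frac1{d_z+2}}+\sqrt{D\log D}.$$
*The implied constant is absolute, and $0\log0=0$.*

LCH describe their sub-Gaussian noise by the tail bound $\Pr\{|\zeta_t|>\xi\}\le2e^{-\xi^2/2}$. Appendix A.3 proves the theorem from this weaker hypothesis alone, with a factor $2^{d/(d_z+2)}$ in the implied constant. The choice of cutoff phase in LCH's proof produces the same factor.

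## 4 Results for Adversarial Rewards

Now the functions $\mu_t$ are arbitrary and, as in LCH, the reward is $\mu_t(x_t)$. The algorithm maintains a partition $A_t$ of $X$ into *active* nodes.

> **Algorithm 2: Delayed Lipschitz EXP3** (LCH).
> Set $A_1=\{X\}$, $w(X)=1$ and $\operatorname{conf}(X)=1/\beta$. In round $t$:
> 1. Draw $u\in A_t$ with probability $\pi_t(u)=(1-\gamma_t)\frac{w(u)}{\sum_{v\in A_t}w(v)}+\frac{\gamma_t}{|A_t|}$, and pull a uniform arm $x_t\in u$.
> 2. For each reward $\mu_s(x_s)$ that arrives and each $v\in A_t$, let $u$ be the node of $A_s$ containing $v$. Multiply $w(v)$ by
> $$\exp\Big(\eta\,\frac{\mu_s(x_s)\mathbf 1\{x_s\in u\}+(1+4\ln T)\beta}{\pi_s(u)}\Big).$$
> 3. For each $v\in A_t$, add $\beta/\pi_t(v)$ to $\operatorname{conf}(v)$. If now $\operatorname{conf}(v)<tL(v)$, *split* $v$: replace it by its children, each with weight $2^{-d}w(v)$ and confidence $\operatorname{conf}(v)$.

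If $\gamma_t$ ever exceeds $1$, the agent may act arbitrarily from then on.

**Regret Bound.** Define
$$\Delta_t(x)=\frac1t\max_{y\in X}\sum_{s\in O_{t+1}}[\mu_s(y)-\mu_s(x)],$$
$$X_\epsilon=\{x:\Delta_t(x)\le(2d+20)\,\epsilon\ln T\text{ for some }t\in[\epsilon^{-2}/9,\,T]\},$$
$$d_z=\inf\{n\ge0:\operatorname{cov}(X_\epsilon,\epsilon)\le c\epsilon^{-n}\text{ for all }\epsilon\in(0,1]\}.$$
LCH take the constant in $X_\epsilon$ from their Lemma B.16, whose calculation gives at least $2d+20$. Our proof also covers every larger constant. Put
$$S=\sqrt{2^d}\,T^{\frac{d_z+1}{d_z+2}}c^{\frac1{d_z+2}},\qquad H=\min\{1+2/d_z,\ \ln T\}.$$

**Theorem 4.1.** *Fix $\theta>0$ and run Algorithm 2 with*
$$\eta=\beta=\frac{\theta\sqrt{d\ln T}}{S\sqrt{\ln T}+\sqrt D},\qquad\gamma_t=(2+4\ln T)\beta|A_t|.$$
*Then, with an implied constant depending only on $\theta$,*
$$\mathbb E[R(T)]\lesssim H\sqrt{d2^d}\,T^{\frac{d_z+1}{d_z+2}}c^{\frac1{d_z+2}}\log T+\sqrt{dD\log T}.$$

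LCH state this bound without $H$. The factor is the sum of a geometric series with ratio $2^{-d_z}$, which is also implicit in their count of nodes. It is bounded for any fixed $d_z>0$.

It is also bounded for any fixed $c$, even when $d_z=0$. Indeed, for $\epsilon=1/\ln T\le1$ we have $X_\epsilon=X$, so $(\ln T)^{d-d_z}\le c$. Thus $d_z\ge1/2$ or $\ln T\le c^2$. It follows that $H\le\max\{5,c^2\}$ always, and that $H\le5$ once $\ln T>c^2$.

In all these cases Theorem 4.1 is the bound of LCH. One could also read their statement as claiming a single constant when $d_z=0$ and $c$ grows with $T$. That reading is false.

**Proposition 4.2.** *Let $d=1$, $D=0$, $\mu_t(x)=1-x$ and $c=45\ln T$. Then $d_z=0$, and for large $T$ the algorithm of Theorem 4.1 has $\mathbb E[R(T)]\gtrsim\sqrt{cT}\log^2T$.*

This matches Theorem 4.1 with $H=\ln T$. The proposition is proved in Appendix C and is not used elsewhere.

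## 5 Analysis (Outline)

### 5.1 Stochastic Rewards: A Counting Argument

Suppose that $w_s$ nodes are pulled in sweep $v_m+s+1$ of phase $m$. Throughout the preceding sweep, which lasted at least $w_s$ rounds, each of them had at least $s$ missing rewards. So (1) gives $\sum_s sw_s^2\le D$ for every delay schedule, and Cauchy–Schwarz bounds $\sum_s w_s$. The rest is the usual analysis of elimination. Appendix A gives the full proof.

### 5.2 Adversarial Rewards: Delay as Exploration

Spread the weight of each node uniformly over it. Splitting then has no effect on the weights, which become ordinary exponential weights on $X$. Let $\nu_t$ be the density of $x_t$, and let $\tilde q_t$ be the exponential-weights density that also includes the missing estimates. We show that
$$\nu_t\ \ge\ (1-\gamma_t-4\beta\sigma_t)\;\mathbb E[\tilde q_t\mid\text{rounds already observed}].$$
Delay thus acts as if it raised the exploration rate by $4\beta\sigma_t$, at a total cost of $O(\beta D)$. The EXP3 calculation for $\tilde q_t$ can then be done entirely in expectation.

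It remains to bound the number of active nodes. A split node of side $\epsilon$ meets $X_\epsilon$, which limits the number of large ones. It has also received probability mass $\Omega(\epsilon^{-2})$, which limits the number of small ones. Appendix B gives the full proof.

## 6 Conclusion

Both regret bounds of LCH follow from counting missing rewards, with no change to the algorithms. The adversarial algorithm still needs $D$, $c$ and $d_z$ to set its learning rate, and our argument does not remove this requirement.

## Appendix A. Proof of Theorem 3.1

### A.1 The Clean Event

Fix a maximizer $x^*$ of $\mu$.

**Lemma A.1.** *With probability at least $1-\delta$, in every phase $m$ the union of the nodes of $U_m$ contains $x^*$ and is contained in $X_{16L_m}$.*

*Proof.* The claim holds for $m=1$. Condition on the history before a phase $m$ for which it holds, and let $x^*\in u^*\in U_m$. Within a phase, the choice of nodes ignores the reward values. Since the delays are fixed, it is already determined whether the phase will be completed and which rounds will enter each $\hat\mu(u)$.

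Suppose that the phase is completed, so that $|U_m|\le T$. Let $\bar\zeta(u)$ be the average noise in $\hat\mu(u)$. For $u\ne u^*$, the Chernoff bound for $2v_m$ independent terms gives
$$\Pr\{|\bar\zeta(u)-\bar\zeta(u^*)|>2L_m\}\le2e^{-v_mL_m^2}\le\delta/T^2.\tag{2}$$
Assume that none of these events occurs. As $\mu$ varies by at most $L_m$ on a node, $\hat\mu(u)-\hat\mu(u^*)\le L_m+2L_m$ for every $u$. So $u^*$ survives. If $u$ survives and $x\in u$, then
$$\Delta(x)\le\hat\mu(u^*)-\hat\mu(u)+2L_m+2L_m\le8L_m=16L_{m+1}.$$
The induction therefore fails with probability at most $\delta/T$ in each of at most $T$ phases. ∎

### A.2 Main Proof

**Lemma A.2.** *Phase $m$, completed or not, lasts at most $(v_m+1)|U_m|+\sqrt{Dh_D}$ rounds, where $h_D=\sum_{s=1}^D1/s$.*

*Proof.* The first $v_m+1$ sweeps take at most $(v_m+1)|U_m|$ rounds. For $s\ge1$, let $w_s$ be the number of nodes pulled in sweep $v_m+s+1$. These nodes were unfinished throughout sweep $v_m+s$, so that sweep had at least $w_s$ rounds.

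At the start of each of its rounds $t$, each of these nodes had been pulled at least $v_m+s-1$ times, and at most $v_m-1$ of its rewards had arrived. Thus $\sigma_t\ge sw_s$, and (1) gives $\sum_s sw_s^2\le D$. In particular $w_s=0$ for $s>D$, and Cauchy–Schwarz yields $\sum_s w_s\le\sqrt{Dh_D}$. ∎

*Proof of Theorem 3.1.* Work on the event of Lemma A.1. The definition of $d_z$ with $\epsilon=\min\{16L_m,1\}$ gives $|U_m|\le cL_m^{-d_z}$. Also $v_m+1\le4\Lambda/L_m^2$. A pull in phase $m$ costs at most $16L_m$, so for any $\rho>0$,
$$\begin{aligned}R(T)&\le16\rho T+\sum_{m:\,L_m>\rho}16L_m\Big(4c\Lambda L_m^{-d_z-2}+\sqrt{Dh_D}\Big)\\&\le16\rho T+128c\Lambda\rho^{-d_z-1}+32\sqrt{Dh_D}.\end{aligned}$$
Take $\rho=(c\Lambda/T)^{1/(d_z+2)}$. For $D\ge2$ we have $h_D\lesssim\log D$. For $D\le1$ the last term is absorbed by the others. ∎

### A.3 Noise with a Tail Bound Only

Suppose only that the $\zeta_t$ are independent and centered, with $\Pr\{|\zeta_t|>\xi\}\le2e^{-\xi^2/2}$. Put $a_k=\frac1{k!}\int_0^\infty\xi^ke^{-\xi^2/2}\,d\xi$. Then $a_1=1$, $a_2=\sqrt{\pi/8}$ and $a_k=a_{k-2}/k$, so $a_k\le(2/3)^{k-1}$. Since $\mathbb E|\zeta_t|^k/k!\le2a_{k-1}$,
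$$\mathbb Ee^{\lambda\zeta_t}\le1+\frac{2\lambda^2}{1-2|\lambda|/3}\le e^{9\lambda^2/4}\qquad\text{for }|\lambda|\le1/6.$$

Phase 1 has a single node and needs no estimate. For $m\ge2$, the Chernoff bound with $\lambda=L_m/3$ replaces (2) by
$$\Pr\{|\bar\zeta(u)-\bar\zeta(u^*)|>3L_m\}\le2e^{-v_mL_m^2/2}\le\delta/T^2.$$
The node $u^*$ still survives, and Lemma A.1 holds with $18$ in place of $16$. Now use the definition of $d_z$ with $\epsilon=\min\{32L_m,1\}$. Each covering node meets at most $2^d$ nodes of $U_m$, so the main proof applies with $2^dc$ in place of $c$.

## Appendix B. Proof of Theorem 4.1

Write
$$\ell=\ln T,\qquad\kappa=2+4\ell,\qquad K=\frac{4HS^2}T,\qquad B=\frac{5d\ell}\beta+5\kappa\beta KT+12\beta D.$$
Since $R(T)\le T$, bounded horizons are absorbed in the implied constant. So assume $\ell\ge\max\{4,8\theta^2\}$, which gives $\kappa\le5\ell$. We will show that $\mathbb E[R(T)]\le B+1$. We may assume $\kappa\beta K\le1$, as otherwise $B>T$.

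Let $\tau$ be the last round $t\le T$ with $|A_t|\le K$. For $t\le\tau$ we have $\gamma_t\le\kappa\beta K\le1$, and the event $\{t\le\tau\}$ is determined before $x_t$ is drawn. All lemmas below concern rounds $t\le\tau$. In proving them we may suppose that the agent plays uniformly after round $\tau$.

For $x\in X$, let $u$ be the node of $A_t$ containing $x$. Let $L_t(x)=L(u)$, let $\bar\mu_t(x)$ be the average of $\mu_t$ on $u$, and put
$$b_t(x)=\frac\beta{\pi_t(u)},\qquad I_t(x)=\frac{\mu_t(x_t)\mathbf 1\{x_t\in u\}}{\pi_t(u)},$$
$$g_t=I_t+(1+4\ell)b_t,\qquad C_t=\frac1\beta+\sum_{s\le t}b_s.$$
Thus $u$ is split in round $t$ exactly when $C_t(x)<tL_t(x)$.

Write $\mathbb E_t$ for expectation given $x_1,\dots,x_{t-1}$. We have $\mathbb E_tI_t=\bar\mu_t$ and $|\bar\mu_t-\mu_t|\le L_t$. Since $\kappa\beta\le\pi_t(u)\le1$,
$$\beta\le b_t\le1/\kappa,\qquad0\le\beta I_t\le b_t,\qquad0\le\beta g_t\le2b_t\le1,\qquad\mathbb E_tg_t\le2.\tag{3}$$

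Define probability densities on $X$ by
$$q_t\propto\exp\Big(\beta\sum_{s\in O_t}g_s\Big),\qquad\tilde q_t\propto\exp\Big(\beta\sum_{s<t}g_s\Big).$$
A split divides weight in proportion to volume. So at the start of round $t$, each $u\in A_t$ has weight $\int_u\exp(\beta\sum_{s\in O_t}g_s)$, and
$$\pi_t(u)=(1-\gamma_t)\int_uq_t+\kappa\beta.\tag{4}$$
As $q_t$ is constant on active nodes, the density $\nu_t$ from which $x_t$ is drawn satisfies $\nu_t\ge(1-\gamma_t)q_t$.

### B.1 Main Proof

Let $\mathcal H_t$ be the $\sigma$-field generated by $(x_s)_{s\in O_t}$. The algorithm makes no use of $x_s$ until its reward arrives. By induction, $\mathcal H_t$ therefore determines $\nu_1,\dots,\nu_t$ and the event $\{t\le\tau\}$. On that event it also determines $A_s$, $\pi_s$ and $q_s$ for all $s\le t$.

**Lemma B.1.** *On $\{t\le\tau\}$, we have $\nu_t\ge(1-\gamma_t-4\beta\sigma_t)\,\mathbb E[\tilde q_t\mid\mathcal H_t]$ pointwise.*

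*Proof.* The joint density of $x_1,\dots,x_{t-1}$ is $\prod_{s<t}\nu_s(x_s)$, and fixing $(x_s)_{s\in O_t}$ fixes every function $\nu_s$. Given $\mathcal H_t$, the missing actions $x_s$ are thus independent, with densities $\nu_s$.

The estimates are nonnegative, so the normalizing constant of $\tilde q_t$ is at least that of $q_t$. Hence $\tilde q_t\le q_t\prod_{s\text{ missing}}e^{\beta g_s}$. By (3) and the inequality $e^y\le1+2y$ on $[0,1]$, each factor has conditional mean at most $1+4\beta$. Therefore $\mathbb E[\tilde q_t\mid\mathcal H_t]\le e^{4\beta\sigma_t}q_t$. Conclude using $\nu_t\ge(1-\gamma_t)q_t$ and $(1-\gamma_t)e^{-4\beta\sigma_t}\ge1-\gamma_t-4\beta\sigma_t$. ∎

The next lemma uses two deterministic facts about the tree, which are proved independently in Lemma B.3.

**Lemma B.2.** *For every $x\in X$,*
$$\mathbb E\sum_{t\le\tau}[\mu_t(x)-\mu_t(x_t)]+2\ell\,\mathbb E\,C_\tau(x)\le B.$$

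*Proof.* The function $\sum_{t\le\tau}g_t$ is constant on the node of $A_\tau$ containing $x$. This node has volume at least $T^{-d/2}$ by Lemma B.3(a). Telescoping, and using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\begin{aligned}\sum_{t\le\tau}g_t(x)-\frac{d\ell}{2\beta}&\le\frac1\beta\ln\int e^{\beta\sum_{t\le\tau}g_t}=\frac1\beta\sum_{t\le\tau}\ln\int\tilde q_te^{\beta g_t}\\&\le\sum_{t\le\tau}\int\tilde q_t\,(g_t+\beta g_t^2).\end{aligned}\tag{5}$$

Consider the right side. By (3), $\mathbb E_t[g_t+\beta g_t^2]\le f_t:=\bar\mu_t+2\kappa b_t$. The function $f_t$ is $\mathcal H_t$-measurable and takes values in $[0,3]$. On $\{t\le\tau\}$, Lemma B.1 gives
$$\mathbb E\Big[\int\tilde q_tf_t\ \Big|\ \mathcal H_t\Big]\le\int\nu_tf_t+3(\gamma_t+4\beta\sigma_t)=\mathbb E_t\mu_t(x_t)+5\gamma_t+12\beta\sigma_t,$$
where we used $\int\nu_tb_t=\beta|A_t|$. By (1), the right side of (5) has expectation at most
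$$\mathbb E\sum_{t\le\tau}\mu_t(x_t)+5\kappa\beta KT+12\beta D.$$

For the left side, $\mathbb E_tg_t\ge\mu_t-L_t+4\ell b_t$. So Lemma B.3(b) gives
$$\mathbb E\sum_{t\le\tau}g_t(x)\ge\mathbb E\sum_{t\le\tau}\mu_t(x)+2\ell\,\mathbb E\,C_\tau(x)-\frac{4\ell}\beta.$$
Combine the two estimates, using $d/2+4\le5d$. ∎

*Proof of Theorem 4.1.* Apply Lemma B.2 to a best fixed arm. Lemma B.5 below shows that $\Pr\{\tau<T\}\le1/T$, so the rounds after $\tau$ contribute at most $1$ in expectation. Thus $\mathbb E[R(T)]\le B+1$. By the choice of $\beta$,
$$\frac{d\ell}\beta=\frac{\sqrt d\,S\ell+\sqrt{dD\ell}}\theta,\qquad\kappa\beta KT\le20\theta H\sqrt d\,S\ell,\qquad\beta D\le\theta\sqrt{dD\ell}.$$
These give the stated bound. ∎

### B.2 A Lemma for the Zooming Process

**Lemma B.3.** *The following hold for $t\le\tau$.*

*(a) If a node of side $\epsilon$ is split in round $t$, then $t\epsilon>1/\beta$ and $t>4/\epsilon^2$. Hence every active node has side at least $T^{-1/2}$.*

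*(b) Pointwise, $\sum_{s\le t}L_s\le2\ell C_t$. Equivalently, $\sum_{s\le t}(4\ell b_s-L_s)\ge2\ell C_t-4\ell/\beta$.*

*(c) If a node $u$ of side $\epsilon$ is split in round $t$, then $\pi_t(u)>\beta/\epsilon$. Moreover, the sum of $\pi_s(u)$ over the rounds in which $u$ is active is at least $1/(3\epsilon^2)$.*

*Proof.* (a) At a split, $t\epsilon>C_t\ge1/\beta+\beta t\ge2\sqrt t$.

(b) We claim the invariant
$$C_t\ge tL_{t+1}.\tag{6}$$
It is trivial for $t=0$. At a point whose node is not split in round $t$, it is the splitting rule. Otherwise $t>4$ by (a), and by induction
$$C_t\ge C_{t-1}\ge(t-1)L_t=2(t-1)L_{t+1}\ge tL_{t+1}.$$
Since $C_t\ge1$, it follows that $\sum_{s\le t}L_s\le1+\sum_{1\le s<t}C_s/s\le(2+\ell)C_t\le2\ell C_t$.

(c) Let $u$ be active in rounds $a+1,\dots,t$, and evaluate all functions on $u$. For $a\le r<t$, we have $C_r\ge r\epsilon$ by (6), while $C_t<t\epsilon$. So the average of $\beta/\pi_s(u)$ over $r<s\le t$ is less than $\epsilon$. By the arithmetic–harmonic mean inequality,
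$$\sum_{r<s\le t}\pi_s(u)>(t-r)\beta/\epsilon.$$
Taking $r=t-1$ proves the first claim.

Either $a=0$, or (6) gives $2(a-1)\epsilon\le C_{a-1}<t\epsilon$. In both cases $2a\le t+1$, so $t-a\ge t/3$. Taking $r=a$ and using $t\beta>1/\epsilon$ proves the second claim. ∎

### B.3 Bound on the Number of Active Nodes

**Lemma B.4.** *With probability at least $1-1/T$, every node $u$ that is split in a round $t\le\tau$ meets $X_{L(u)}$.*

*Proof.* By Lemma B.3(a), only nodes of side greater than $2/\sqrt T$ can be split. The zooming tree has at most $2(\sqrt T/2)^d\le T^{d/2}$ such nodes. Fix one of them, $u$, and a round $t$. Let $x$ be the center of $u$, and let $y$ maximize $\sum_{s\in O_t}\mu_s$. The points $x,y$ and the set $O_t$ are deterministic.

Put $Y_s=\beta(I_s(x)-I_s(y))$. By (3), $|Y_s|\le1$ and
$$\mathbb E_s[Y_s+Y_s^2]\le\beta\big[\mu_s(x)-\mu_s(y)+L_s(x)+L_s(y)+b_s(x)+b_s(y)\big].$$
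Since $\mathbb E_se^{Y_s}\le\exp\mathbb E_s[Y_s+Y_s^2]$, the variable
$$Z=\sum_{s\in O_t,\ s\le\tau}\big(Y_s-\mathbb E_s[Y_s+Y_s^2]\big)$$
satisfies $\mathbb Ee^Z\le1$. By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $Z\le(d/2+2)\ell$ for all pairs $(u,t)$.

Work on this event, and suppose that $u$ is split in round $t\le\tau$. Put $\epsilon=L(u)$. Lemma B.3(a) gives $t\ge5$ and $t-1\ge\epsilon^{-2}/9$. It therefore suffices to show that $\Delta_{t-1}(x)\le(2d+20)\epsilon\ell$. As gaps are at most $1$, we may assume $\epsilon\le1/(5\ell)$.

Substituting $I_s=g_s-(1+4\ell)b_s$ in the bound on $Z$ gives
$$\begin{aligned}(t-1)\Delta_{t-1}(x)\le{}&\frac{(d/2+2)\ell}\beta+\sum_{s\in O_t}[g_s(y)-g_s(x)]\\&+\sum_{s\in O_t}[L_s(x)+\kappa b_s(x)]+\sum_{s\in O_t}[L_s(y)-4\ell b_s(y)].\end{aligned}$$
We bound the three sums using Lemma B.3.

1. The first equals $\beta^{-1}\ln(q_t(y)/q_t(x))$. Active nodes have volume at least $T^{-d/2}$, so $q_t(y)\le T^{d/2}$. By (4) and parts (c) and (a),
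$$q_t(x)\ge\pi_t(u)-\kappa\beta>(5\ell-\kappa)\beta\ge\beta>1/T.$$
So the sum is at most $(d/2+1)\ell/\beta$.

2. By part (b) and the splitting rule, the second is at most $(2\ell+\kappa)C_t(x)\le7\ell t\epsilon$.

3. Taken over all $s<t$, the third would be at most $4\ell/\beta$ by part (b). Each of the $\sigma_t$ omitted terms is at least $-1$. By (1), $\beta\sigma_t\le\theta\sqrt{2d\ell}\le d\ell/2$. So the sum is at most $(d/2+4)\ell/\beta$.

Adding these bounds and using $1/\beta<t\epsilon$, we obtain
$$\Delta_{t-1}(x)\le\frac t{t-1}\Big(\frac{3d}2+14\Big)\epsilon\ell\le(2d+20)\epsilon\ell.\qquad∎$$

**Lemma B.5.** $\Pr\{\tau<T\}\le1/T$.

*Proof.* Work on the event of Lemma B.4, and count the nodes split in rounds $t\le\tau$. Put $\rho=(c/T)^{1/(d_z+2)}$ and $n=T\rho^2=c\rho^{-d_z}$. Then $n\ge1$ and $K=2^d\cdot4Hn$.

The total probability mass over all rounds is at most $T$. By Lemma B.3(c), at most $3T\rho^2=3n$ split nodes have side at most $\rho$.

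For each dyadic $\epsilon\in(\rho,1]$, at most $c\epsilon^{-d_z}$ split nodes have side $\epsilon$. These bounds form a geometric progression with ratio $2^{-d_z}$ and largest term at most $n$. It has at most $1+\frac12\log_2T\le\ell$ terms, and $1/(1-2^{-d_z})\le1+2/d_z$ when $d_z>0$. Its sum is therefore at most $Hn$.

There are thus at most $4Hn$ splits, and $|A_{\tau+1}|\le1+(2^d-1)\,4Hn\le K$. By the definition of $\tau$, this forces $\tau=T$. ∎

## Appendix C. Proof of Proposition 4.2

We keep the notation of Appendix B. Here $\Delta_t(x)=x$, so $X_\epsilon\subseteq[0,22\epsilon\ell]$. At most $44\ell+1\le c$ dyadic intervals of length in $(\epsilon/2,\epsilon]$ cover this set. Hence
$$d_z=0,\qquad H=\ell,\qquad K=360\ell^2,\qquad\beta=\theta/\sqrt{90T\ell}.$$
For large $T$ we have $\kappa\beta K\le1$ and $B\le T^{3/4}$.

Fix $x\in[T^{-1/4},1]$. Since $\mu_t(x)-\mu_t(x_t)\ge-x$, Lemma B.2 gives $\mathbb E\,C_\tau(x)\le(B+Tx)/(2\ell)\le Tx/\ell$. By Markov's inequality and Lemma B.5, with probability at least $1/4$ we have both $\tau=T$ and $C_T(x)\le2Tx/\ell$.

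On this event, (6) gives $L_t(x)\le3C_T(x)/T$ for all $t>T/2$. Since $\sum_t b_t(x)\le C_T(x)$, the arithmetic–harmonic mean inequality yields
$$\sum_{t>T/2}\nu_t(x)=\sum_{t>T/2}\frac\beta{b_t(x)L_t(x)}\ge\frac{\beta T}{3C_T(x)}\cdot\frac{(T/2)^2}{C_T(x)}\ge\frac{\beta T\ell^2}{48x^2}.$$
Pulling $x$ costs exactly $x$. Therefore
$$\mathbb E[R(T)]\ge\int_{T^{-1/4}}^1x\cdot\frac14\cdot\frac{\beta T\ell^2}{48x^2}\,dx=\frac{\beta T\ell^3}{768}\gtrsim\sqrt{cT}\,\log^2T.\qquad∎$$
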